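\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb}

\newcommand{\veps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ce}{\mathcal C_{\varepsilon}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A short proof of a sample complexity bound]{A short proof of the sample complexity bound for divergence regularized optimal transport with radial cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the sample complexity theorem of Han and Wiesel for divergence regularized optimal transport, which covers marginals with exponential tails and locally Lipschitz radial costs. Rounding the marginals and the samples with the same maps reduces the problem to finite sets. On a finite set the covering number enters through one comparison: in each cell of a cover, the optimal density is controlled by its value at the point where the dual potential is largest. No regularity of the potentials is used. The resulting bound has an explicit constant and is slightly stronger than the original one.
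\end{abstract}

\maketitle

\section{Introduction}

Fix $d\ge1$ and two probability measures $\mu,\nu$ on $\R^d$. We observe independent random variables $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, with empirical measures
\[
\mu_n:=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \nu_n:=\frac1n\sum_{i=1}^n\delta_{Y_i}.
\]
For a cost $c$, a parameter $\veps>0$ and a convex function $\varphi:[0,\infty)\to\R$, the \emph{regularized optimal transport} cost is
\begin{equation}\label{eq:ROT}\tag{ROT}
\Ce(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\veps D_\varphi(\pi|\mu\otimes\nu).
\end{equation}
The infimum runs over all couplings of $\mu$ and $\nu$. The divergence $D_\varphi(\pi|m)$ equals $\int\varphi(d\pi/dm)\,dm$ if $\pi\ll m$, and $+\infty$ otherwise. Entropic optimal transport (EOT) corresponds to $\varphi(x)=x\log x$, and quadratic optimal transport (QOT) to $\varphi(x)=(x^2-1)/2$. Our subject is the sampling error
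\begin{equation}\label{eq:aim}
\E\big[|\Ce(\mu_n,\nu_n)-\Ce(\mu,\nu)|\big].
\end{equation}

Han and Wiesel \cite[Theorem 2.5]{HW25} showed that, for radial costs and marginals with exponential tails, \eqref{eq:aim} is at most of order $n^{-1/2}$ times a power of $\log n$. The dimension affects their bound only through the smaller of two covering numbers, one for each marginal. Their proof conditions $\mu$ and $\nu$ on large balls, keeps track of the random number of observations in each ball, and adapts the analysis of Stromme \cite{Str23} to the conditioned measures.

We prove the same theorem by an elementary argument. Most of the saving comes from two changes. First, we \emph{round} the marginals to finite sets instead of conditioning them. Rounding commutes with sampling, so the sample size stays equal to $n$, and duality is needed only in finite dimensions. Second, we bound the optimal density by choosing, in each cell of a cover, the point that \emph{maximizes the dual potential}. The potential then drops out of the estimate because its contribution has the right sign. Apart from the inequalities of Jensen and Cauchy--Schwarz, the only result we use without proof is the existence of subgradients of convex functions in finite dimensions.

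\subsection{Related work}

Parametric rates for EOT were established in \cite{GCB19,MNW19} for smooth costs and in \cite{RS22} for bounded costs. Stromme \cite{Str23} found the dependence on the smaller covering number, for bounded Lipschitz costs. General divergences were studied in \cite{BEZ25,GEN25}, and Yang and Zhang \cite{YZ25} obtain the rate $n^{-1/2}$ for bounded continuous costs on Polish spaces. Besides \cite{HW25}, the closest work is that of Gonz\'alez-Sanz, Nutz and Stromme \cite{GNS26}, who bound bias and variance for general divergences and compactly supported marginals. For polynomial divergences their dependence on $\veps$ is finer than the one considered here. Leung, Okada and Wong \cite{LOW26} determine minimax rates for EOT with power costs, and reach subgaussian marginals by truncation.

Several of our ingredients are known, although we prove all of them. Lemma~\ref{lem:stability} is a special case of the data processing argument of Eckstein and Nutz \cite{EN22,EN24}, and the coupling in its proof is the block approximation of \cite{CDPS17}. The use of concavity in Lemma~\ref{lem:onesample} is due to Stromme \cite[Section 5.1]{Str23}, building on \cite{RS22}. Replacing one marginal at a time is also standard; see \cite{MNW19} and \cite[Section 4.1]{LOW26}. Lemmas~\ref{lem:duality} and~\ref{lem:osc} are finite versions of facts in \cite[Proposition 2.3]{GEN25}. In Lemma~\ref{lem:density}, dominating a family of densities by a sum over a cover is the usual way to bound the Shtarkov sum \cite{Sht87} of universal coding. We have not seen elsewhere the choice of the maximizer of the potential as the representative of a cell.

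\subsection{Notation}

The symbol $B_r$ stands for the open Euclidean ball of radius $r$ centered at the origin, and $\mathcal N(A,\eta)$ for the least number of open balls of radius $\eta$, with arbitrary centers, that cover $A\subseteq\R^d$. A measure $P$ has support $\spt(P)$ and image $T_\#P$ under a map $T$. We put $(f\oplus g)(x,y):=f(x)+g(y)$ and $\osc(f):=\sup f-\inf f$. Minimum and maximum are written $\wedge$ and $\vee$.

\section{Main Result}

We work under the three hypotheses of \cite{HW25}. The first concerns the marginals.

\begin{assumption}\label{ass:tails}
For some $c_\mu,c_\nu>0$ and $\alpha_\mu,\alpha_\nu\ge1$, and for every $t>0$,
\[
\mu(B_t^c)\le2\exp(-c_\mu t^{\alpha_\mu}),\qquad \nu(B_t^c)\le2\exp(-c_\nu t^{\alpha_\nu}).
\]
\end{assumption}

\noindent The second concerns the cost, and is satisfied by $c(x,y)=|x-y|^p$ with $C_p=p$.

\begin{assumption}\label{ass:cost}
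We have $c(x,y)=h(|x-y|)$, where $h:[0,\infty)\to[0,\infty)$ is continuous, $h(0)=0$, and for some $p\ge1$ and $C_p>0$,
\[
|h(t)-h(t')|\le C_p(t\vee t')^{p-1}|t-t'|\qquad\text{for all }t,t'>0.
\]
\end{assumption}

\noindent The third concerns the divergence.

\begin{assumption}\label{ass:psi}
The function $\varphi$ is strictly convex and superlinear, and $\varphi(1)=0$. Its conjugate $\psi(t):=\sup_{x\ge0}\{xt-\varphi(x)\}$ belongs to $C^1(\R)$. There are $0<\delta<t_0$, $C_\psi>0$ and $\gamma\ge0$ such that $\psi'(t_0)=1$ and such that, on $[t_0-\delta,\infty)$, the function $\psi$ is strictly convex and $C^2$ with
\[
\Big|\frac{\psi''(t)}{\psi'(t)}\Big|\le\frac{C_\psi}{t^\gamma}.
\]
\end{assumption}

\noindent The divergence will enter our bound through the two numbers
\[
\tilde\delta:=\delta\wedge\frac{t_0}{2},\qquad \kappa:=\frac{C_\psi\tilde\delta}{(t_0/2)^\gamma}.
\]

\begin{example}
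Take $t_0=1$ and $\delta=1/2$. In the entropic case $\psi'(t)=e^{t-1}$, so $C_\psi=1$ and $\gamma=0$ give $\kappa=1/2$. If $\varphi(x)=(x^\alpha-1)/\alpha$ with $\alpha>1$, then $\psi'(t)=(t\vee0)^{1/(\alpha-1)}$, so $C_\psi=1/(\alpha-1)$ and $\gamma=1$ give $\kappa=1/(\alpha-1)$.
\end{example}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:tails}--\ref{ass:psi} are satisfied, and let $n\ge3$ and $\veps>0$. Set
\[
r:=\Big[4pc_\mu^{-1}(c_\mu^{-1}\vee1)\Big(\frac p{\alpha_\mu}\vee1\Big)^2\log n\Big]^{\frac1{\alpha_\mu}},\qquad
s:=\Big[4pc_\nu^{-1}(c_\nu^{-1}\vee1)\Big(\frac p{\alpha_\nu}\vee1\Big)^2\log n\Big]^{\frac1{\alpha_\nu}},
\]
let $B_n^\mu:=B_r\cap\spt(\mu)$ and $B_n^\nu:=B_s\cap\spt(\nu)$, and put
\[
\eta:=\frac{\tilde\delta\veps}{2C_p(r+s)^{p-1}},\qquad N:=\mathcal N(B_n^\mu,\eta)\wedge\mathcal N(B_n^\nu,\eta).
\]
Then
\begin{equation}\label{eq:main}
\E\big[|\Ce(\mu_n,\nu_n)-\Ce(\mu,\nu)|\big]\le\frac{2C_p(r+s)^p}{\sqrt n}\Big(1+e^{\kappa/2}\sqrt N\Big).
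\end{equation}
\end{theorem}

The radii $r,s$ are the numbers $r_n^\mu,r_n^\nu$ of \cite{HW25}. In our notation, \cite[Theorem 2.5]{HW25} says that for $n\ge5$ the left-hand side of \eqref{eq:main} is at most
\[
\frac C{\sqrt n}\Big(1+c_\mu^{-\frac p{\alpha_\mu}}+c_\nu^{-\frac p{\alpha_\nu}}\Big)+\frac C{\sqrt n}\big(\veps+(r+s)^p\big)\Big(1+e^{\kappa/2}\sqrt N\Big),
\]
with $C$ depending on $\alpha_\mu,\alpha_\nu,p,C_p,t_0$. Theorem~\ref{thm:main} gives this with $C=2C_p$, and shows that the first term and the summand $\veps$ can be omitted.

For the proof we round $\mu,\nu,\mu_n,\nu_n$ to measures $\bar\mu,\bar\nu,\bar\mu_n,\bar\nu_n$ on finite subsets of $B_n^\mu$ and $B_n^\nu$, and split the error as
\begin{equation}\label{eq:split}
\begin{split}
\E\big[|\Ce(\mu_n,\nu_n)-\Ce(\mu,\nu)|\big]
&\le\E\big[|\Ce(\mu_n,\nu_n)-\Ce(\bar\mu_n,\bar\nu_n)|\big]\\
&\quad+\E\big[|\Ce(\bar\mu_n,\bar\nu_n)-\Ce(\bar\mu,\bar\nu)|\big]\\
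&\quad+|\Ce(\bar\mu,\bar\nu)-\Ce(\mu,\nu)|.
\end{split}
\end{equation}
One estimate covers both outer terms. The middle term involves finite matrices only.

\medskip
\textbf{Structure of the article}.
Section~\ref{sec:discussion} records two consequences and compares the proof with earlier ones. Section~\ref{sec:prelim} introduces the rounding maps and finite-dimensional duality. The outer terms of \eqref{eq:split} are treated in Section~\ref{sec:rounding} and the middle term in Section~\ref{sec:finite}. Section~\ref{sec:proofmain} deduces the theorem, and Section~\ref{sec:aux} proves the lemmas.

\subsection{Examples and discussion of Theorem~\ref{thm:main}}\label{sec:discussion}

A bounded marginal does not need a radius that grows with $n$.

\begin{corollary}[Bounded marginals]\label{cor:bounded}
In Theorem~\ref{thm:main}, $s$ may be replaced throughout by any $s>0$ with $\spt(\nu)\subseteq B_s$. The same holds for $r$ and $\mu$.
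\end{corollary}

\begin{proof}
The values of $r$ and $s$ are used only to obtain \eqref{eq:tail} below. That estimate is trivial for a marginal supported in its ball.
\end{proof}

\begin{example}[Semi-discrete transport]
If $\nu$ is carried by $K$ points of a ball $B_s$, then $N\le K$. Hence \eqref{eq:aim} is at most $2C_p(r+s)^p(1+e^{\kappa/2}\sqrt K)/\sqrt n$, uniformly in $\veps>0$.
\end{example}

Our proof is shorter than the earlier ones at three places.

\emph{Unbounded supports.} The reduction in \cite{HW25} uses Wasserstein stability of $\Ce$, a separate treatment of the events on which a ball contains no observation, negative moments of binomial variables, and estimates for the incomplete Gamma function. Here it takes Jensen's inequality and a geometric series.

\emph{The bounded problem.} Both \cite{HW25} and \cite{GNS26} rest on the existence and regularity of dual potentials for general compactly supported marginals. The fluctuations are then controlled by a two-sample variance estimate and by the Efron--Stein inequality, respectively. We use Lagrange multipliers on a finite set and the variance of a mean of independent variables.

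\emph{The optimal density.} In \cite{Str23,HW25,GNS26} the density is bounded in terms of the reciprocal mass of a small ball, and a further lemma is needed to pass to a covering number. That lemma, as quoted in \cite[Lemma A.5]{HW25}, divides the radius by four. Applied as stated, it therefore gives covering numbers at scale $\eta/4$, which may exceed those at scale $\eta$ by a factor exponential in $d$. Lemma~\ref{lem:density} does not involve masses of balls, and it gives the scale $\eta$ that appears in the statement of \cite[Theorem 2.5]{HW25}.

\section{Preliminary results}\label{sec:prelim}

From now on we are in the setting of Theorem~\ref{thm:main}, and we abbreviate
\[
L:=C_p(r+s)^{p-1},\qquad M:=C_p(r+s)^p.
\]
The lemmas of this section and the next two are proved in Section~\ref{sec:aux}.

\subsection{Basics}

Both $c_\mu r^{\alpha_\mu}$ and $c_\nu s^{\alpha_\nu}$ are at least $4p\log n$. Since $\alpha_\mu,\alpha_\nu\ge1$, Assumption~\ref{ass:tails} gives
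\begin{equation}\label{eq:tail}
\mu(B_{kr}^c)\vee\nu(B_{ks}^c)\le2n^{-4pk},\qquad k=1,2,\dots
\end{equation}
The inequality in Assumption~\ref{ass:cost} extends to $t,t'\ge0$ by continuity. It follows that
\begin{equation}\label{eq:growth}
0\le c(x,y)\le C_p(|x|+|y|)^p\qquad\text{for all }x,y\in\R^d,
\end{equation}
and that for $x,x'\in B_r$ and $y,y'\in B_s$,
\begin{equation}\label{eq:lip}
0\le c(x,y)\le M,\qquad |c(x,y)-c(x',y')|\le L\big(|x-x'|+|y-y'|\big).
\end{equation}

As a supremum of nondecreasing affine functions, $\psi$ is convex and nondecreasing. Thus $\psi'$ is nonnegative and nondecreasing, and it is strictly increasing on $[t_0-\delta,\infty)$. The bound on $\psi''/\psi'$ is needed only for the next lemma.

\begin{lemma}\label{lem:psi}
For every $t\in\R$ we have $\psi'(t+\tilde\delta)\le1+e^\kappa\psi'(t)$.
\end{lemma}

\subsection{Rounding of probability measures}

The sets $B_n^\mu$ and $B_n^\nu$ are bounded, and they are nonempty by \eqref{eq:tail}. So we can fix a finite subset of $B_n^\mu$ that comes within distance $r/n^4$ of every point of $B_n^\mu$, and a finite subset of $B_n^\nu$ that comes within distance $s/n^4$ of every point of $B_n^\nu$.

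\begin{definition}\label{def:rounding}
Let $T$ and $S$ be the Borel maps that send a point of $\R^d$ to a nearest point of the first and of the second finite set, respectively, with ties broken by a fixed order. We set
\[
\bar\mu:=T_\#\mu,\qquad\bar\mu_n:=T_\#\mu_n,\qquad\bar\nu:=S_\#\nu,\qquad\bar\nu_n:=S_\#\nu_n.
\]
\end{definition}

\begin{remark}\label{rem:commute}
The measures $\bar\mu_n$ and $\bar\nu_n$ are the empirical measures of the independent random variables $T(X_1),\dots,T(X_n)\sim\bar\mu$ and $S(Y_1),\dots,S(Y_n)\sim\bar\nu$.
\end{remark}

\subsection{Regularized optimal transport on finite sets}

We call $(P,Q)$ a \emph{finite pair} if $P$ and $Q$ are probability measures whose supports are finite subsets of $B_n^\mu$ and $B_n^\nu$, respectively. For real functions $f$ on $\spt(P)$ and $g$ on $\spt(Q)$, let
\[
\Phi_{P,Q}(f,g):=\int\Big[f\oplus g-\veps\psi\Big(\frac{f\oplus g-c}{\veps}\Big)\Big]\,d(P\otimes Q).
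\]

\begin{lemma}[Duality]\label{lem:duality}
For a finite pair we have $\Ce(P,Q)=\max_{f,g}\Phi_{P,Q}(f,g)$. If $(f,g)$ is a maximizer and
\[
u:=\frac{f\oplus g-c}{\veps},\qquad\rho:=\psi'(u),
\]
then for all $x\in\spt(P)$ and $y\in\spt(Q)$,
\begin{equation}\label{eq:marginals}
\int\rho(x,\cdot)\,dQ=1,\qquad\int\rho(\cdot,y)\,dP=1.
\end{equation}
\end{lemma}

For each finite pair we fix one maximizer. We call $f,g$ the \emph{potentials} and $\rho$ the \emph{density} of the pair.

\begin{lemma}\label{lem:osc}
The potentials of a finite pair satisfy $\osc(f)\le M$ and $\osc(g)\le M$.
\end{lemma}

\section{Bounding $|\Ce(\mu,\nu)-\Ce(\bar\mu,\bar\nu)|$ and its empirical version}\label{sec:rounding}

The effect of rounding on $\Ce$ is controlled by its effect on $c$ alone.

\begin{lemma}[Stability under rounding]\label{lem:stability}
For probability measures $P,Q$ on $\R^d$ with finite $p$-th moments,
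\[
|\Ce(P,Q)-\Ce(T_\#P,S_\#Q)|\le\sup_{\pi\in\Pi(P,Q)}\int|c(x,y)-c(Tx,Sy)|\,\pi(dx,dy).
\]
\end{lemma}

We will bound the integrand by a function of $x$ plus a function of $y$. The resulting estimate is linear in the marginals, so it holds for $(\mu,\nu)$ and, in expectation, for $(\mu_n,\nu_n)$.

\begin{lemma}\label{lem:outer}
Each of the quantities $|\Ce(\mu,\nu)-\Ce(\bar\mu,\bar\nu)|$ and $\E[|\Ce(\mu_n,\nu_n)-\Ce(\bar\mu_n,\bar\nu_n)|]$ is at most $11M/n^4$.
\end{lemma}

\section{Bounding $\E[|\Ce(\bar\mu_n,\bar\nu_n)-\Ce(\bar\mu,\bar\nu)|]$}\label{sec:finite}

We first sample from only one of the two marginals.

\begin{lemma}[One-sample estimate]\label{lem:onesample}
Let $(P,Q)$ be a finite pair with density $\rho$, and let $P_n$ be the empirical measure of $n$ independent draws from $P$. Then
\[
\E\big[|\Ce(P_n,Q)-\Ce(P,Q)|\big]\le\frac M{\sqrt n}\Big(\frac12+\|\rho-1\|_{L^2(P\otimes Q)}\Big).
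\]
The same bound holds if $Q$ is sampled and $P$ is kept fixed.
\end{lemma}

\subsection{Norm of the density $\rho$}

The norm on the right is bounded uniformly over all finite pairs.

\begin{lemma}[Density and covering number]\label{lem:density}
The density of every finite pair $(P,Q)$ satisfies
\[
\|\rho-1\|^2_{L^2(P\otimes Q)}\le e^\kappa N.
\]
\end{lemma}

Because the bound is uniform, it also applies when one marginal is already empirical.

\begin{corollary}\label{cor:middle}
We have
\[
\E\big[|\Ce(\bar\mu_n,\bar\nu_n)-\Ce(\bar\mu,\bar\nu)|\big]\le\frac M{\sqrt n}\Big(1+2e^{\kappa/2}\sqrt N\Big).
\]
\end{corollary}

\begin{proof}
Pass from $(\bar\mu,\bar\nu)$ to $(\bar\mu_n,\bar\nu)$, and from there to $(\bar\mu_n,\bar\nu_n)$. By Remark~\ref{rem:commute}, Lemmas~\ref{lem:onesample} and~\ref{lem:density} apply to the first step. Conditionally on $X_1,\dots,X_n$ they apply to the second step too, with the finite pair $(\bar\mu_n,\bar\nu)$. Each step contributes at most $Mn^{-1/2}(\frac12+e^{\kappa/2}\sqrt N)$.
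\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Inserting Lemma~\ref{lem:outer} and Corollary~\ref{cor:middle} into \eqref{eq:split}, we obtain
\[
\E\big[|\Ce(\mu_n,\nu_n)-\Ce(\mu,\nu)|\big]\le\frac{22M}{n^4}+\frac M{\sqrt n}\Big(1+2e^{\kappa/2}\sqrt N\Big).
\]
Since $22n^{-4}\le n^{-1/2}$ for $n\ge3$, this gives \eqref{eq:main}.
\end{proof}

\section{Proof of auxiliary results}\label{sec:aux}

The setting is symmetric in the two marginals. When a statement has two symmetric halves, we prove one of them.

\subsection{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
If $t\le t_0-\tilde\delta$, then $\psi'(t+\tilde\delta)\le\psi'(t_0)=1$. Otherwise $t$ exceeds both $t_0-\delta$ and $t_0/2$. On $[t,\infty)$ we then have $\psi'>0$ and $(\log\psi')'\le C_\psi/(t_0/2)^\gamma$. Integrating over $[t,t+\tilde\delta]$ gives $\psi'(t+\tilde\delta)\le e^\kappa\psi'(t)$.
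\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:duality}]
This is ordinary Lagrange duality, which we include for completeness. For a real matrix $\sigma$ indexed by $\spt(P)\times\spt(Q)$, let $\Lambda\sigma:=(\int\sigma\,dQ,\int\sigma\,dP)$ be the pair of its row and column averages. For $\sigma\ge0$ let $J(\sigma):=\int[c\sigma+\veps\varphi(\sigma)]\,d(P\otimes Q)$. On the range of $\Lambda$ define
\[
v(z):=\inf\{J(\sigma):\sigma\ge0,\ \Lambda\sigma=z\}.
\]
If $\mathbf 1$ is the matrix of ones, then $v(\Lambda\mathbf 1)=\Ce(P,Q)$. Minimizing entry by entry shows that
\begin{equation}\label{eq:lagrangian}
\Phi_{P,Q}(f,g)=\inf_{\sigma\ge0}\Big\{J(\sigma)+\int(f\oplus g)(1-\sigma)\,d(P\otimes Q)\Big\}.
\end{equation}
The last integral vanishes when $\Lambda\sigma=\Lambda\mathbf 1$, so $\Phi_{P,Q}\le\Ce(P,Q)$.

The function $v$ is convex and bounded below by $-\veps\psi(0)$. It is finite near $\Lambda\mathbf 1$, because all matrices near $\mathbf 1$ are nonnegative and a linear map is open onto its range. A proper convex function on a finite-dimensional space has a subgradient at each interior point of its domain \cite[Theorem 23.4]{Roc70}. Write a subgradient of $v$ at $\Lambda\mathbf 1$ as $(a,b)\mapsto\int fa\,dP+\int gb\,dQ$. Then for every $\sigma\ge0$,
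\[
J(\sigma)\ge v(\Lambda\sigma)\ge\Ce(P,Q)+\int(f\oplus g)(\sigma-1)\,d(P\otimes Q),
\]
and \eqref{eq:lagrangian} gives $\Phi_{P,Q}(f,g)\ge\Ce(P,Q)$. Finally, \eqref{eq:marginals} says that the partial derivatives of the $C^1$ function $\Phi_{P,Q}$ vanish at a maximizer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
Suppose that $g(y)>g(y')+M$. Since $0\le c\le M$, we get $u(\cdot,y)>u(\cdot,y')$, and so $\rho(\cdot,y)\ge\rho(\cdot,y')$. By \eqref{eq:marginals}, some $x\in\spt(P)$ has $\rho(x,y')\ge1$, that is, $u(x,y')\ge t_0$. As $\psi'$ is strictly increasing on $[t_0,\infty)$, it follows that $\rho(x,y)>\rho(x,y')$. This is impossible, since $\rho(\cdot,y)$ and $\rho(\cdot,y')$ both have $P$-integral one.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rounding}}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Write $\bar P:=T_\#P$ and $\bar Q:=S_\#Q$, and let $\Delta$ be the supremum in the statement. Both values of $\Ce$ are nonnegative, and they are finite by \eqref{eq:growth}, as the product coupling shows. For $\pi\in\Pi(P,Q)$, let $\bar\pi\in\Pi(\bar P,\bar Q)$ be its image under $(x,y)\mapsto(Tx,Sy)$. Then $|\int c\,d\pi-\int c\,d\bar\pi|\le\Delta$.

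If $\pi\ll P\otimes Q$, the density of $\bar\pi$ at an atom $(a,b)$ of $\bar P\otimes\bar Q$ is the $P\otimes Q$-average of the density of $\pi$ over $T^{-1}(a)\times S^{-1}(b)$. Jensen's inequality gives $D_\varphi(\bar\pi|\bar P\otimes\bar Q)\le D_\varphi(\pi|P\otimes Q)$. Hence $\Ce(\bar P,\bar Q)\le\Ce(P,Q)+\Delta$.

Conversely, any coupling of $\bar P$ and $\bar Q$ has a density $\sigma$ with respect to $\bar P\otimes\bar Q$. It equals $\bar\pi$ for
\[
\pi(dx,dy):=\sigma(Tx,Sy)\,P(dx)\,Q(dy)\in\Pi(P,Q),
\]
and for this $\pi$ the two divergences are equal. Hence $\Ce(P,Q)\le\Ce(\bar P,\bar Q)+\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
Let $\tau(z):=|z|^p$ if $|z|\ge1$, and $\tau(z):=0$ otherwise. We claim that for $x\in\spt(\mu)$ and $y\in\spt(\nu)$,
\begin{equation}\label{eq:pointwise}
|c(x,y)-c(Tx,Sy)|\le M\big[n^{-4}+\tau(x/r)+\tau(y/s)\big].
\end{equation}
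If $x\in B_r$ and $y\in B_s$, then \eqref{eq:lip} bounds the left-hand side by $L(r+s)n^{-4}=Mn^{-4}$. Otherwise $\lambda:=(|x|/r)\vee(|y|/s)\ge1$. By \eqref{eq:growth}, both $c(x,y)$ and $c(Tx,Sy)$ then lie in $[0,M\lambda^p]$, and $\lambda^p\le\tau(x/r)+\tau(y/s)$. This proves \eqref{eq:pointwise}.

Next, split $B_r^c$ into the shells $\{kr\le|x|<(k+1)r\}$. Using \eqref{eq:tail}, $k+1\le2^k$ and $p\ge1$, we find
\[
\int\tau(x/r)\,\mu(dx)\le\sum_{k\ge1}(k+1)^p\mu(B_{kr}^c)\le2\sum_{k\ge1}\Big(\frac2{n^4}\Big)^{pk}\le\frac{4}{n^4-2}\le\frac5{n^4}.
\]
Likewise $\int\tau(y/s)\,\nu(dy)\le5n^{-4}$. In particular, $\mu$ and $\nu$ have finite $p$-th moments.

For $(P,Q)=(\mu,\nu)$, and almost surely for $(P,Q)=(\mu_n,\nu_n)$, Lemma~\ref{lem:stability} and \eqref{eq:pointwise} now give
\[
|\Ce(P,Q)-\Ce(T_\#P,S_\#Q)|\le M\Big[n^{-4}+\int\tau(x/r)\,P(dx)+\int\tau(y/s)\,Q(dy)\Big].
\]
The right-hand side has the same expectation in both cases, and this expectation is at most $11M/n^4$.
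\end{proof}

\subsection{Proofs for Section~\ref{sec:finite}}

\begin{proof}[Proof of Lemma~\ref{lem:onesample}]
Let $f,g$ be the potentials of $(P,Q)$ and $f_n,g_n$ those of $(P_n,Q)$. Since $\spt(P_n)\subseteq\spt(P)$, the number $\Phi_{P_n,Q}(f,g)$ is defined. We compare both costs with it.

\smallskip\noindent\emph{Step 1: Comparison with $\Ce(P,Q)$.}
For $x\in\spt(P)$ and $t\in\R$ put
\[
W(x,t):=\int\Big[t+g(y)-\veps\psi\Big(\frac{t+g(y)-c(x,y)}\veps\Big)\Big]\,Q(dy),\qquad w(x):=W(x,f(x)).
\]
The function $W(x,\cdot)$ is concave, and its derivative vanishes at $f(x)$ by \eqref{eq:marginals}. Thus $w(x)=\max_tW(x,t)$. Since $\psi$ is nondecreasing and $0\le c\le M$, we have $W(x',t-M)\ge W(x,t)-M$ for all $x,x',t$. Maximizing over $t$ gives $\osc(w)\le M$, so the variance of $w$ under $P$ is at most $M^2/4$. Therefore
\begin{equation}\label{eq:step1}
\E\big[|\Phi_{P_n,Q}(f,g)-\Ce(P,Q)|\big]=\E\Big[\Big|\int w\,d(P_n-P)\Big|\Big]\le\frac M{2\sqrt n}.
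\end{equation}

\smallskip\noindent\emph{Step 2: Comparison with $\Ce(P_n,Q)$.}
Put $\xi(y):=\int(1-\rho(x,y))\,P_n(dx)$. By Lemma~\ref{lem:duality}, and because $\psi$ lies above its tangent at $u(x,y)$,
\[
0\le\Ce(P_n,Q)-\Phi_{P_n,Q}(f,g)\le\int\big[(f_n-f)\oplus(g_n-g)\big](1-\rho)\,d(P_n\otimes Q)=\int(g_n-g)\,\xi\,dQ.
\]
The term with $f_n-f$ has vanished by the first identity in \eqref{eq:marginals}. The same identity gives $\int\xi\,dQ=0$, so we may subtract any constant from $g_n-g$. As $\osc(g_n-g)\le2M$ by Lemma~\ref{lem:osc}, the right-hand side is at most $M\int|\xi|\,dQ$.

By the second identity in \eqref{eq:marginals}, $\xi(y)$ is a mean of $n$ i.i.d.\ centered variables, so $\E[\xi(y)^2]=n^{-1}\int(\rho(x,y)-1)^2\,P(dx)$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:step2}
\E\big[|\Ce(P_n,Q)-\Phi_{P_n,Q}(f,g)|\big]\le M\Big(\int\E[\xi^2]\,dQ\Big)^{\frac12}=\frac M{\sqrt n}\|\rho-1\|_{L^2(P\otimes Q)}.
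\end{equation}
The lemma follows by adding \eqref{eq:step1} and \eqref{eq:step2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
By symmetry we may assume that $N=\mathcal N(B_n^\nu,\eta)$. Then $\spt(Q)$ can be partitioned into $m\le N$ nonempty cells $A_1,\dots,A_m$, each of diameter at most $2\eta$. Let $y_k$ be a point of $A_k$ at which $g$ is largest. For $x\in\spt(P)$ and $y\in A_k$ we have $g(y)\le g(y_k)$, so \eqref{eq:lip} gives
\[
u(x,y)-u(x,y_k)\le\frac{c(x,y_k)-c(x,y)}\veps\le\frac{2L\eta}\veps=\tilde\delta.
\]
By monotonicity of $\psi'$ and Lemma~\ref{lem:psi}, it follows that $\rho(x,y)\le1+e^\kappa\rho(x,y_k)$. Since $\rho\ge0$, we conclude that
\[
\int\rho^2\,d(P\otimes Q)\le\iint\rho(x,y)\Big(1+e^\kappa\sum_{k=1}^m\rho(x,y_k)\Big)\,Q(dy)\,P(dx)=1+e^\kappa m,
\]
where we integrated first in $y$ and then in $x$, using \eqref{eq:marginals} each time. As $\rho$ has mean one, $\|\rho-1\|_{L^2(P\otimes Q)}^2=\int\rho^2\,d(P\otimes Q)-1\le e^\kappa N$.
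\end{proof}

\begin{thebibliography}{CDPS17}

\bibitem[BEZ25]{BEZ25}
E.~Bayraktar, S.~Eckstein, and X.~Zhang, \emph{Stability and sample complexity of divergence regularized optimal transport}, Bernoulli \textbf{31} (2025); arXiv:2212.00367.

\bibitem[CDPS17]{CDPS17}
G.~Carlier, V.~Duval, G.~Peyr\'e, and B.~Schmitzer, \emph{Convergence of entropic schemes for optimal transport and gradient flows}, SIAM J. Math. Anal. \textbf{49} (2017), 1385--1418.

\bibitem[EN22]{EN22}
S.~Eckstein and M.~Nutz, \emph{Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm}, SIAM J. Math. Anal. \textbf{54} (2022), 5922--5948.

\bibitem[EN24]{EN24}
S.~Eckstein and M.~Nutz, \emph{Convergence rates for regularized optimal transport via quantization}, Math. Oper. Res. \textbf{49} (2024); arXiv:2208.14391.

\bibitem[GCB+19]{GCB19}
A.~Genevay, L.~Chizat, F.~Bach, M.~Cuturi, and G.~Peyr\'e, \emph{Sample complexity of Sinkhorn divergences}, Proceedings of AISTATS, 2019.

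\bibitem[GEN25]{GEN25}
A.~Gonz\'alez-Sanz, S.~Eckstein, and M.~Nutz, \emph{Sparse regularized optimal transport without curse of dimensionality}, arXiv:2505.04721, 2025.

\bibitem[GNS26]{GNS26}
A.~Gonz\'alez-Sanz, M.~Nutz, and A.~J. Stromme, \emph{Finite-sample bounds for regularized optimal transport}, arXiv:2606.25947, 2026.

\bibitem[HW25]{HW25}
R.~Han and J.~Wiesel, \emph{Sample complexity for divergence regularized optimal transport with radial cost}, arXiv:2510.05685, 2025.

\bibitem[LOW26]{LOW26}
P.~K. Leung, R.~Okada, and S.~L.-H. Wong, \emph{Minimax estimation in entropic optimal transport}, arXiv:2612.36049, 2026.

\bibitem[MNW19]{MNW19}
G.~Mena and J.~Niles-Weed, \emph{Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem}, Advances in Neural Information Processing Systems \textbf{32}, 2019.

\bibitem[Roc70]{Roc70}
R.~T. Rockafellar, \emph{Convex analysis}, Princeton University Press, 1970.

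\bibitem[RS22]{RS22}
P.~Rigollet and A.~J. Stromme, \emph{On the sample complexity of entropic optimal transport}, arXiv:2206.13472, 2022.

\bibitem[Sht87]{Sht87}
Yu.~M. Shtarkov, \emph{Universal sequential coding of single messages}, Problems Inform. Transmission \textbf{23} (1987).

\bibitem[Str23]{Str23}
A.~J. Stromme, \emph{Minimum intrinsic dimension scaling for entropic optimal transport}, arXiv:2306.03398, 2023.

\bibitem[YZ25]{YZ25}
J.~Yang and Y.~Zhang, \emph{General divergence regularized optimal transport: sample complexity and central limit theorems}, arXiv:2510.02489, 2025.

\end{thebibliography}

\end{document}
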